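# Structure Learning When Only the Hadamard Product of Correlation and Partial Correlation Matrices Is Sparse

Claude

*Autonomous unpublished manuscript*

Abstract—**The Hadamard graph of a Gaussian vector joins two variables when their correlation and their partial correlation are both non-zero. We ask whether sparsity of this graph alone allows it to be learned from $n\ll p$ observations. The eigenvalues are bounded, but neither factor is assumed sparse. For almost all edges the answer is yes: a sparse product forces both factors to be approximately sparse, and order $\log p$ observations are necessary and sufficient. For the whole graph there is a phase transition in $d\rho^2$, where $d$ is the degree and $\rho$ is the relative half-width of the spectrum. When $d\rho^2$ is small, order $\log p$ observations suffice. When it is large, edges of strength $h$ require $p^{1-\Theta(1/\log(1/h))}$ observations, as they do without any sparsity. The lower bound comes from a single bounded-degree Hadamard product that can hide, to high accuracy, any correlation matrix near the identity on $p/\mathrm{polylog}\,p$ of the variables.**

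Index Terms—**structure learning, Hadamard product, double Markovian models, minimax rate, phase transition**

## I. Introduction

Networks in neuroscience and genetics often have far more nodes than there are observations. Their estimation then relies on sparsity, usually of the correlation matrix $R$ or of the partial correlation matrix $\Gamma$. Common causes fill the first matrix and common effects fill the second. For this reason Ashurbekova, Achard and Forbes [2] proposed the *Hadamard graph*, which is the support of $\mathcal H=R\circ\Gamma$. If the covariance matrix is $\Sigma$ and $\Theta=\Sigma^{-1}$, then $h_{ii}=1$ and

$$h_{ij}=-\frac{\Sigma_{ij}\Theta_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}\Theta_{ii}\Theta_{jj}}},\qquad i\ne j. \tag{1}$$

The product can be sparse when both factors are dense. The basic question is whether this weaker kind of sparsity still makes high-dimensional learning possible. A missing edge now says only that one of two numbers vanishes, without saying which.

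We answer the question for well-conditioned Gaussian models.

1. Sparsity of $\mathcal H$ forces $\Sigma$ and $\Theta$ to be approximately sparse on average over rows. All but $\delta p$ pairs can then be classified correctly from $O(\log p)$ observations (Theorems 1 and 2).
2. If $d\rho^2\le1/40$, the operator norm rate $d\sqrt{\log p/n}$ is attainable even for $p\gg n$ (Theorem 3).
3. If $d\rho^2$ exceeds an absolute constant and $n\le p/\mathrm{polylog}\,p$, the minimax operator norm risk is $\exp\{-\Theta(\log p/\log(p/n))\}$ (Theorem 5 and Corollary 1). In particular, no estimator is uniformly consistent when $n=p^{0.99}$.

Section II reviews related results. Section III describes what a sparse product implies about its factors, and Section IV gives the estimators. Section V constructs dense models with sparse Hadamard graphs, and Section VI derives the lower bound from them.

## II. Prior work

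The rate $(\log p/n)^{(1-q)/2}$ is stated in [2] uniformly over an $\ell_q$ class defined by $\mathcal H$. The surrounding discussion assumes that both factors are approximately sparse and that the sample correlation matrix is invertible. Our lower bound shows that, in high dimension, no estimator has this rate on the class defined by $\mathcal H$ alone.

Thresholding [4], [15] requires a sparse covariance, and CLIME [7] requires a sparse precision. Both are sparse in [13], while [11] combines one component of each kind additively. Models with prescribed zeros in both matrices are called double Markovian in [5]. Theorem 3.23 of [5] shows that distinct components of the Hadamard graph are independent, and it is the closest precedent for Theorem 1. For a sparse matrix, the inverse decays exponentially with graph distance [8]. Theorem 4 shows that no such pointwise decay holds for the Hadamard graph.

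Without any sparsity, Kong and Valiant [12] found the sample size $p^{1-\Theta(1/\log(1/\epsilon))}$ for estimating explained variance. Proposition 3 uses their polynomial method. Our lower bound needs a different construction, because the Hadamard graph must have bounded degree.

Several ideas are borrowed. The change of variables in Section III is Minty's [14]. Proposition 2 is a quantitative relative of Dempster's mixed parametrization [9]. The recursion in Section V is modelled on nested quantum repeaters [6]. The use of harmonic analysis on group products in Lemma 5 follows work in communication complexity [1], [10].

## III. Structure of sparse Hadamard products

We write $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, $|A|_\infty=\max|A_{ij}|$ and $|A|_1=\sum|A_{ij}|$. Let $0\le q<1$, $d\ge1$ and $\kappa>1$, and define

$$\mathcal U_p(q,d,\kappa)=\Big\{\Sigma:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \ \sum_{j\ne i}|h_{ij}|^q\le d\ \ \forall i\Big\}.$$

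For $q=0$ the last condition means that the degree is at most $d$. Since $|h_{ij}|\le1$, the class with $q=0$ is contained in all the others. Put

$$b=\kappa-\kappa^{-1},\qquad \rho=\frac{\kappa^2-1}{\kappa^2+1}.$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q,d,\kappa$. By (1), $\kappa^{-2}|\Sigma_{ij}\Theta_{ij}|\le|h_{ij}|\le|\Sigma_{ij}\Theta_{ij}|$ for $i\neq j$.

Let $U=\Sigma-\Theta$ and $g(u)=\sqrt{4+\min(u^2,b^2)}$. We apply $g$ to symmetric matrices through their eigenvalues. Then $\|U\|\le b$ and $\Sigma+\Theta=g(U)$. Hence $h_{ij}=0$ exactly when $U_{ij}=\pm g(U)_{ij}$.

Fix any graph $G$. Let $U_G$ keep the entries of $U$ on the diagonal and on $G$, and let $S$ vanish at these positions. At the other positions put $S_{ij}=1$ if $|\Theta_{ij}|\le|\Sigma_{ij}|$, and $S_{ij}=-1$ otherwise. Define

$$\Phi(A)=U_G+S\circ g(A),\qquad z^2=4\sum_{S_{ij}\ne0}\min(\Sigma_{ij}^2,\Theta_{ij}^2).$$

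**Proposition 1.** *On symmetric matrices, $g$ and $\Phi$ are $\rho$-Lipschitz in Frobenius norm. Moreover $\|\Phi(U)-U\|_F=z$.*

*Proof.* The scalar function $g$ has Lipschitz constant $b/\sqrt{4+b^2}=\rho$. If $A$ and $A'$ have orthonormal eigenpairs $(\lambda_i,v_i)$ and $(\lambda'_j,v'_j)$, then

$$\|g(A)-g(A')\|_F^2=\sum_{i,j}(g(\lambda_i)-g(\lambda'_j))^2\langle v_i,v'_j\rangle^2\le\rho^2\|A-A'\|_F^2.$$

Entrywise multiplication by $S$ does not increase this norm. Finally, the entries of $\Phi(U)-U$ are $2\Theta_{ij}$, $-2\Sigma_{ij}$ or $0$, according as $S_{ij}$ is $1$, $-1$ or $0$. □

It follows that approximate zeros can be made exact.

**Proposition 2.** *Suppose that the spectrum of $\Sigma$ lies in $[1/\kappa',\kappa']$, where $1<\kappa'<\kappa$, and that $z\le(1-\rho)(\kappa-\kappa')$. Then some $\tilde\Sigma$ with spectrum in $[1/\kappa,\kappa]$ has its Hadamard graph contained in $G$, and*

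$$\|\tilde\Sigma-\Sigma\|_F,\ \|\tilde\Sigma^{-1}-\Theta\|_F\le z/(1-\rho).$$

*Proof.* The fixed point $\tilde U$ of $\Phi$ satisfies $\|\tilde U-U\|_F\le z/(1-\rho)$, so $\|\tilde U\|\le b$. Thus $\tilde\Sigma=(g(\tilde U)+\tilde U)/2$ has the required spectrum, and its inverse is $(g(\tilde U)-\tilde U)/2$. On non-edges of $G$ we have $\tilde U_{ij}=\pm g(\tilde U)_{ij}$. The two bounds follow from Proposition 1. □

**Theorem 1.** *For every $\delta>0$ there is $k=k(q,d,\kappa,\delta)$ with the following property. For every $p$ and every $\Sigma\in\mathcal U_p(q,d,\kappa)$, each of $\Sigma$ and $\Theta$ is within Frobenius distance $\delta\sqrt p$ of a matrix with at most $k$ non-zero entries per row.*

*Proof.* Fix $\eta\in(0,1)$ and let $G$ consist of the pairs with $|h_{ij}|>\tau$. Its degree is at most $d\tau^{-q}$, and $z^2\le4\kappa^2d\tau^{1-q}p$. Choose $\tau$, independently of $p$, so that $z\le\eta\sqrt p$.

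Start from $U_0=0$ and $k_0=1$. Suppose that $U_t$ has at most $k_t$ non-zero entries per row, each of modulus at most $2\kappa+1$. Its spectrum lies in the interval $|u|\le(2\kappa+1)k_t$. Choose a polynomial $\pi_t$ within $\eta$ of $g$ on this interval, and put

$$U_{t+1}=U_G+S\circ\pi_t(U_t).$$

Since $g\le2\kappa$, the bound on the entries persists. We may take $k_{t+1}=d\tau^{-q}+1+(k_t+1)^{\deg\pi_t}$, which does not depend on $p$ or $\Sigma$.

By Proposition 1, $e_t=\|U_t-U\|_F/\sqrt p$ satisfies $e_{t+1}\le\rho e_t+2\eta$. Therefore $e_t\le\rho^tb+2\eta/(1-\rho)$. The sparse matrices $(\pi_t(U_t)\pm U_t)/2$ are within $(e_t+\eta)\sqrt p$ of $\Sigma$ and $\Theta$. Take $\eta$ small and $t$ large. □

**Remark 1.** *The condition $q<1$ is necessary. By Cauchy–Schwarz, every matrix with spectrum in $[1/\kappa,\kappa]$ satisfies $\sum_{j\neq i}|h_{ij}|\le\kappa^2$.*

## IV. Estimation of Hadamard graphs

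We observe $n$ independent $N_p(0,\Sigma)$ vectors with sample covariance $\hat\Sigma$. For $n\ge\log p$, Bernstein's inequality gives, with probability at least $1-p^{-2}$,

$$|\hat\Sigma-\Sigma|_\infty\le\lambda:=C\sqrt{\log p/n}. \tag{2}$$

Let $T_\epsilon$ soft-threshold the off-diagonal entries. If $|\hat A-A|_\infty\le\epsilon$, then $|T_\epsilon(\hat A)_{ij}-A_{ij}|\le\min(|A_{ij}|,2\epsilon)$ for $i\ne j$.

The first estimator clips the eigenvalues of $T_\lambda(\hat\Sigma)$ to $[1/\kappa,\kappa]$. It then inserts the resulting matrix $\Sigma'$ and its inverse $\Theta'$ in (1) to obtain $\hat{\mathcal H}$.

**Theorem 2.** *For every $\delta>0$ there is $K=K(q,d,\kappa,\delta)$ such that, if $n\ge K\log p$, then uniformly on $\mathcal U_p(q,d,\kappa)$,*

$$P\big[|\hat{\mathcal H}-\mathcal H|_1\le\delta p\big]\ge1-p^{-2}. \tag{3}$$

*Conversely, for every $K$ there is $\delta>0$ such that, if $n\le K\log p$ and $p$ is large, no estimator achieves the event in (3) with probability above $1/2$ on the whole class.*

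On the event in (3), if all edges have $|h_{ij}|\ge h$, thresholding at $h/2$ misclassifies at most $\delta p/h$ pairs.

*Proof.* Apply Theorem 1 with accuracy $\delta'$. On the event (2),

$$\|T_\lambda(\hat\Sigma)-\Sigma\|_F^2\le p\,(4(k+1)\lambda^2+\delta'^2).$$

Clipping is the Frobenius projection onto a convex set that contains $\Sigma$, so $\Sigma'$ obeys the same bound. Also $\|\Theta'-\Theta\|_F\le\kappa^2\|\Sigma'-\Sigma\|_F$. With $\Delta_i=|\Sigma'_{ii}-\Sigma_{ii}|+|\Theta'_{ii}-\Theta_{ii}|$,

$$|\hat h_{ij}-h_{ij}|\le C|\Sigma'_{ij}\Theta'_{ij}-\Sigma_{ij}\Theta_{ij}|+C|\Sigma_{ij}\Theta_{ij}|(\Delta_i+\Delta_j).$$

Summing and using Cauchy–Schwarz gives $|\hat{\mathcal H}-\mathcal H|_1\le C\sqrt p\,\|\Sigma'-\Sigma\|_F$. Choose $\delta'$ small and then $K$ large.

For the converse, let $N=\lfloor p/2\rfloor$ and draw a uniform permutation $\pi$ of $N$ points. Give variables $i$ and $N+\pi(i)$ a small correlation $r$, and leave all other pairs uncorrelated. Then $h_{ij}=r^2$ on this matching. The sample has Kullback–Leibler divergence at most $nNr^2$ from the standard Gaussian law.

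An error of at most $r^2N$ determines $\pi$ up to $N/2$ positions. A Hamming ball of this radius contains at most a fraction $\exp\{-(1/2-o(1))N\log N\}$ of all permutations. By Fano's inequality, the probability of success is at most $2Kr^2+o(1)$. Take $r$ small. □

To control the operator norm we need entrywise accuracy. Suppose that $\Sigma$ and $\Theta$ have been estimated entrywise within $\epsilon$. Symmetrize the estimates, clip their diagonals to $[1/\kappa,\kappa]$ and their other entries to $[-\kappa,\kappa]$, and apply (1). The result satisfies $|\hat{\mathcal H}-\mathcal H|_\infty\le\epsilon'=C\epsilon$. Bounding absolute row sums, as in [4], [15], gives

$$\|T_{\epsilon'}(\hat{\mathcal H})-\mathcal H\|\le d\,(2\epsilon')^{1-q}. \tag{4}$$

**Theorem 3.** *If $d\rho^2\le1/40$ and $n\ge\log p$, a polynomial-time estimator has operator norm error at most $Cd\sqrt{\log p/n}$ with probability at least $1-p^{-2}$, uniformly on $\mathcal U_p(0,d,\kappa)$. Here $C$ is absolute.*

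*Proof.* Let $\|A\|_{\rm row}$ be the largest absolute row sum, and let $G$ be the Hadamard graph. We have $(d+1)b^2\le8d\rho^2/(1-\rho^2)<1/4$. Hence $\|U_G\|_{\rm row}\le\sqrt{d+1}\,b\le1/2$.

Define $g$ and $\Phi$ with $1$ in place of $b$. Since $z=0$, the matrix $U$ is the unique fixed point of this contraction. If $A$ is symmetric and $\|A\|_{\rm row}\le1$, the binomial series gives $\|g(A)-2I\|_{\rm row}\le2-\sqrt3<1/2$. As $S$ has zero diagonal, $\Phi$ preserves this closed unit ball. Thus $\|U\|_{\rm row}\le1$, and so $\|\Theta\|_{\rm row}\le2$.

Following [7], find for each $j$ a vector $v$ with $|v|_1\le2$ and $|\hat\Sigma v-e_j|_\infty\le2\lambda$. On the event (2), $\Theta e_j$ is feasible. Every feasible $v$ has $|\Sigma v-e_j|_\infty\le4\lambda$, hence $|v-\Theta e_j|_\infty\le8\lambda$. Apply (4). □

For general $d$ and $\kappa$, the relevant quantity is

$$\ell=\frac{\log p}{\log(p/n)}.$$

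**Proposition 3.** *If $p$ is large and $n\le p/\log^3p$, a polynomial-time estimator has operator norm error at most $Ce^{-c\ell}$ with probability at least $1-2p^{-2}$, uniformly on $\mathcal U_p(q,d,\kappa)$. The same bound holds entrywise without any sparsity.*

*Proof.* We may assume that $\ell\ge8$, so $n\ge p^{7/8}$. Put $K=\lfloor\ell/8\rfloor$. Split the data into $\lceil40\log p\rceil$ groups of $K$ batches, each of size $n_0\ge cn/\log^2p$.

Let $A=\Sigma/\kappa$, and let $\hat A_1,\dots,\hat A_K$ be its sample versions in one group. Set $v_0=e_j$ and $v_t=(I-\hat A_t)v_{t-1}$. Then $\kappa^{-1}\sum_{t=0}^Kv_t$ estimates $\Theta e_j$ with bias at most $\kappa(1-\kappa^{-2})^{K+1}$. For fixed $v$,

$$\mathrm{Cov}(\hat A_tv)=\big((v^TAv)A+Avv^TA\big)/n_0.$$

By induction, $E|v_t|^2\le(3p/n_0)^t\le(p/n)^{2K}\le p^{1/4}$ and $\|\mathrm{Cov}(v_t)\|\le2tp^{1/4}/n_0$. Each coordinate of the estimate therefore has variance at most $p^{-1/2}/4$.

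By the inequalities of Chebyshev and Hoeffding, its median over the groups is within $p^{-1/4}$ of its mean, except with probability $p^{-5}$. Since $p^{-1/4}\le e^{-\ell/4}$, a union bound together with (2) and (4) completes the proof. □

## V. Construction of dense models with sparse Hadamard graphs

Let $m$ be a power of two that exceeds a large absolute constant, and let $\mathcal S=[m^{-1/2},3m^{-1/2}]^2$. In this section $C$ depends on $m$. A correlation matrix is *tame* if $\|\Sigma-I\|\le C_1/\sqrt m$, where $C_1$ is a sufficiently large absolute constant.

The *value* of a pair $x\ne y$ is $(\Sigma_{xy},\Theta_{xy})$, and its *weight* is $|\Sigma_{xy}\Theta_{xy}|$. For a power of two $r$, let $Q_r$ be the symmetric orthogonal Walsh matrix, with entries $\pm r^{-1/2}$.

If the matrices $\Sigma_k-I$ have mutually orthogonal ranges, then

$$\Big(I+\sum_k(\Sigma_k-I)\Big)^{-1}=I+\sum_k(\Sigma_k^{-1}-I). \tag{5}$$

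Such a superposition adds the values and does not widen the spectrum. The sum $\pm(\sigma,-\theta)\pm(\sigma,\theta)$ always has a zero component. We can therefore erase an edge without knowing its sign.

A *cell of order* $i\ge0$ is a set of $\nu_i=8m^i$ coordinates, whose span is identified with $\mathbb R^4\otimes\mathbb R^{2m^i}$. Let $u_1,\dots,u_4$ be the columns of $Q_4$, with $u_1$ constant. Let $w_i\in\mathbb R^{2m^i}$ be the unit vector proportional to $1$ on the first half and to $-1$ on the second. Let $F_i$ be the space of vectors with zero sum on each half. Then $w_i\perp F_i$.

A *type* is a triple $(i,j,r)$ with $r$ a power of two. An *eraser* of this type for $(\sigma,\theta)\in\mathcal S$ is a tame matrix indexed by $r$ left cells of order $i$, $r$ right cells of order $j$, and some interior coordinates. It must satisfy four conditions.

- **(E1)** Every left–right pair has value $\pm(\sigma,\theta)/\sqrt{r\nu_i\nu_j}$.
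- **(E2)** Distinct coordinates on the same side are uncorrelated. If they lie in different cells, their value is $(0,0)$.
- **(E3)** Every vector in the range of $\Sigma-I$ restricts to an element of $u_1\otimes F_i$ on each left cell, and of $u_1\otimes F_j$ on each right cell.
- **(E4)** Apart from the pairs in (E1), a cell coordinate meets at most $16m$ edges and an interior coordinate meets at most $32m$. These edges have weight at least $1/(256m^3)$.

Changing signs within a cell can replace $u_1$ in (E3) by any of $u_2,u_3,u_4$. The other conditions are unaffected.

A type is *light* if $r\max(\nu_i,\nu_j)\le16m$. It is *admissible* if it is light or has an eraser for every $(\sigma,\theta)\in\mathcal S$.

Now take a tame matrix $\Sigma_0$ and give each variable an order. A *bundle* of type $(i,j,r)$ consists of two disjoint sets of $r$ variables, of orders $i$ and $j$. All its cross pairs must have value $\pm(\sigma,-\theta)/\sqrt r$, for one $(\sigma,\theta)\in\mathcal S$.

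Suppose that we are given bundles of admissible types, with no cross pair in common and with at most four bundles at each variable. We *expand* $\Sigma_0$ in two steps.

1. Replace each variable by a cell of its order. Embed $\Sigma_0-I$ by the isometry that sends the variable's basis vector to $u_1\otimes w_i$.
2. For each non-light bundle, place the corresponding eraser on its cells, with new interior coordinates, and superpose it as in (5). The erasers that meet one cell use $u_1,u_2,\dots$ in turn.

We also allow order $-1$. Such a variable remains a single coordinate, so $\nu_{-1}=1$, and it occurs only in light bundles.

**Lemma 1.** *The expansion is tame, and the coordinates of one cell are uncorrelated. If $\{x,y\}$ is a cross pair of a non-light bundle, no edge joins their cells. For any other $x\ne y$, of orders $i$ and $j$, the pairs between their cells have $\pm(\nu_i\nu_j)^{-1/2}$ times the value of $\{x,y\}$. Interior coordinates keep their edges and weights.*

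*Proof.* The ranges are orthogonal by (E3), so (5) applies. No summand contributes to the covariance inside a cell, because of the unit diagonals and (E2).

By (E2), an eraser contributes between two different cells only if they lie on its opposite sides. In that case the total value is

$$\big(\pm(\sigma,-\theta)\pm(\sigma,\theta)\big)/\sqrt{r\nu_i\nu_j},$$

which has a zero component. Only one summand involves a given interior coordinate. □

Thus each bundle, light or not, creates at most $16m$ edges at any coordinate of its cells. All these edges have weight at least $1/(256m^3)$.

**Lemma 2.** *If $(i,l,r_1)$ and $(l,j,r_2)$ are admissible and $r_1r_2\ge m$, then $(i+1,j+1,r_1r_2/m)$ is admissible.*

*Proof.* Given $(\sigma,\theta)\in\mathcal S$, put $(\alpha,\beta)=(\sigma,\theta)/\sqrt m$. Let $(X_1,X_2,X_3)$ have covariance

$$\begin{pmatrix}1&s&\alpha\\ s&1&s\\ \alpha&s&1\end{pmatrix},\qquad s=\Big(\frac{\alpha+\beta(1-\alpha^2)}{1+2\beta(1-\alpha)}\Big)^{1/2}.$$

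Direct inversion shows that the outer pair has value $(\alpha,\beta)$. The other two pairs have value $(s,-s')$, where $s'=s/(1+\alpha-2s^2)$. We have $ms^2\in[2,6]+O(1/m)$ and $s'/s=1+O(1/m)$. Hence $(s,s')\in\mathcal S$ and the matrix is tame.

Take $r_1r_2$ independent copies, so that each $X_k$ lies in $\mathbb R^{r_1}\otimes\mathbb R^{r_2}$. Rotate $X_1$ by $Q_{r_1}\otimes I$ and $X_3$ by $I\otimes Q_{r_2}$. Give the three blocks the orders $i,l,j$.

Pairs inside a block have value $(0,0)$. The edges between $X_1$ and $X_2$ form $r_2$ bundles of type $(i,l,r_1)$. Those between $X_2$ and $X_3$ form $r_1$ bundles of type $(l,j,r_2)$. Expand using these bundles. With $r=r_1r_2/m$, each pair between the cells of $X_1$ and those of $X_3$ has value

$$\pm\frac{(\alpha,\beta)}{\sqrt{r_1r_2\nu_i\nu_j}}=\pm\frac{(\sigma,\theta)}{\sqrt{r\nu_{i+1}\nu_{j+1}}}.$$

Merge the cells of $X_1$ in groups of $m$, by concatenating the second tensor factor. Do the same for $X_3$, and declare all other coordinates interior. This gives (E1).

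Lemma 1 gives (E2) and (E4), since variables of $X_1$ and $X_3$ lie in one bundle and variables of $X_2$ lie in two. On an old left cell, the range lies in $u_1\otimes(F_i+\mathbb Rw_i)$, and the second factor consists of vectors of sum zero. Each half of a new cell is a union of old cells. The same holds on the right, which proves (E3). □

**Lemma 3.** *Let $i_0$ be the least integer with $2^{2^{i_0}}\ge m$. The following types are admissible:*

- *$(i,i,r)$ for $r\le m2^{2^i}$;*
- *$(i,i+1,r)$ for $r\le2^{2^i}$;*
- *$(i_0+1,j,1)$ for every $j\ge i_0+1$.*

*A bundle of any such type $(i,j,r)$ uses at most $32m(2m)^jr$ coordinates after expansion.*

*Proof.* The first two families are light for $i=0$. Both follow by induction from Lemma 2 with $l=i$, on factoring $mr=r_1r_2$. The third family starts in the first. Its induction step combines $(i_0,i_0+1,m)$ with $(i_0+1,j,1)$.

The number of coordinates divided by $r$ is at most $32m$ for a light type. In Lemma 2 this ratio is at most $m$ times the sum of the two input ratios. In every use above, the second order of each input is smaller than that of the output. □

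We can now erase a complete bipartite graph with $r$ vertices on each side, at a cost factor polylogarithmic in $r$. Its entries must have equal moduli, but their signs are free. The next lemma encodes arbitrary correlations in such signs.

**Lemma 4.** *For every $\epsilon>0$ there is $C_\epsilon\ge1$ with the following property. Let $D$ be a symmetric $N\times N$ matrix with zero diagonal and $\|D\|\le1/4$, and let $L\ge C_\epsilon N$. Then some $N\times L$ matrix $M$ with entries $\pm L^{-1/2}$ satisfies $\|MM^T-I-D\|\le\epsilon$.*

*Proof.* Let $D'_{ij}=\sin(\pi D_{ij}/2)$. The operator norm is submultiplicative for the Hadamard product, so $\|D'\|\le\sinh(\pi/8)<1/2$. If $Z\sim N(0,I+D')$, the arcsine formula shows that $\mathrm{sign}(Z)$ has covariance $I+D$.

Write $Z=Z'+Z''$ with independent terms and $Z''\sim N(0,I/2)$. Given $Z'$, the signs are independent, with means $\mathrm{erf}(Z'_i)$. Hoeffding's lemma and Gaussian concentration for Lipschitz functions show that $\mathrm{sign}(Z)$ is sub-Gaussian with an absolute constant.

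The sample covariance of $L\ge N$ copies therefore has expected operator norm error $O(\sqrt{N/L})$ [16, Theorem 4.7.1]. Use a suitable realization for the columns of $\sqrt L\,M$. □

**Theorem 4.** *There is $\varepsilon_0=\varepsilon_0(m)\in(0,1/m]$ with the following property. For all $N\ge3$ and $0<\eta\le1/e$ there are a dimension*

$$p_0\le CN(\log N)^C\log(1/\eta)$$

*and a $p_0\times p_0$ matrix $\mathcal H_*$ whose graph has degree at most $48m$. Every $N\times N$ correlation matrix $R_0$ with $\|R_0-I\|\le\varepsilon_0$ is within operator distance $\eta$ of the leading block of a tame matrix whose Hadamard product is exactly $\mathcal H_*$. All edges have weight at least $1/(256m^3)$, and each of the first $N$ vertices has degree $8$.*

*Proof.* Put $\gamma=2/\sqrt m$, $\varepsilon_0=\gamma^{2(i_0+4)}/4$ and $J=\lceil\log(1/\eta)\rceil$. Let $L\le CN$ be a power of two for which Lemma 4 holds with $\epsilon=\gamma^2/4$.

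Start from $D_1=(R_0-I)/(4\varepsilon_0)$. Apply Lemma 4 to $D_t$ to obtain $\bar M_t$, and set

$$D_{t+1}=\gamma^{-2}(I+D_t-\bar M_t\bar M_t^T).$$

Every $D_t$ has zero diagonal and norm at most $1/4$, and

$$\sum_{t=1}^J\gamma^{2(t-1)}(\bar M_t\bar M_t^T-I)=D_1-\gamma^{2J}D_{J+1}. \tag{6}$$

Complete $\bar M_t$ to a square matrix $M_t$ with distinct rows of $Q_L$. Then $\|M_t\|\le2$.

Let $A_{J+1}$, $B_t$, $\xi_t$ and $\xi'_i$ be independent standard Gaussian vectors. Define

$$A_t=\gamma A_{t+1}+\gamma M_tB_t+\sqrt{1-2\gamma^2}\,\xi_t\in\mathbb R^L,\qquad t=J,\dots,1,$$

$$Y^{(i)}=\gamma Y^{(i+1)}+\sqrt{1-\gamma^2}\,\xi'_i\in\mathbb R^N,\qquad i=i_0+1,\dots,-1,$$

where $Y^{(i_0+2)}$ denotes the first $N$ coordinates of $A_1$. All variances equal $1$. The coefficient matrix of this system has norm at most $3\gamma$, so the joint covariance of the $A$, $B$ and $Y$ variables is tame. By (6),

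$$\mathrm{Cov}(Y^{(-1)})=R_0-4\varepsilon_0\gamma^{2J}D_{J+1},$$

which is within $\eta$ of $R_0$.

An off-diagonal precision entry can be non-zero only for a parent and its child, or for two parents of one child. Two parents of one child are independent here. The edges are therefore exactly the parent–child pairs.

Let $i_1$ be the least integer with $i_1\ge i_0+1$ and $2^{2^{i_1}}\ge L$. Give all $A_t$ and $B_t$ order $i_1$, and give $Y^{(i)}$ order $i$ for $i\le i_0+1$. The edges split into bundles as follows.

- Between $A_t$ and $B_t$ the values are $\pm L^{-1/2}(\gamma,-\gamma/(1-2\gamma^2))$. They form one bundle of type $(i_1,i_1,L)$.
- Each edge between $A_t$ and $A_{t+1}$ has value $(\gamma,-\gamma/(1-2\gamma^2))$ and type $(i_1,i_1,1)$.
- Each remaining edge has value $(\gamma,-\gamma/(1-\gamma^2))$ and type $(i_0+1,i_1,1)$ or $(i,i+1,1)$.

The type $(-1,0,1)$ is light, and the others are admissible by Lemma 3. Each variable lies in at most three bundles. Expand, and list $Y^{(-1)}$ first. Lemma 1 preserves its covariance and gives the bounds on degrees and weights. The dimension is at most $CJL(2m)^{i_1}$, and $2^{i_1}\le C\log N$.

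The erasers do not depend on $R_0$. Neither do the light bundles, nor the diagonal of the precision matrix, since the columns of $M_t$ have unit norm. Hence the Hadamard product is the same for every $R_0$. □

## VI. Limits of exact recovery

We shall make the presence of an edge depend on one entry of a product of random orthogonal matrices. We first show that limited information about the factors says almost nothing about such an entry. Write TV for total variation distance.

**Lemma 5.** *Let $k\ge16$ and $B\ge N$, and let $W_1,\dots,W_{2k}$ be independent Haar matrices in $O(N)$. Independently for each even $t$, draw $\Xi_t$ from a law that depends only on $W_t$. Suppose that these laws have density at most $e^B$ with respect to a fixed probability measure. Let $\mu$ be the conditional law of $x=W_{2k}\cdots W_1e_1$ given*

$$\mathcal D=\big((W_t)_{t\ \rm odd},(\Xi_t)_{t\ \rm even}\big).$$

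*Then, with $\omega=8(B/N^2)^{1/4}$,*

$$4E\,\mathrm{TV}(\mu,\mathrm{uniform})^2\le N(3\omega)^k.$$

*Proof.* We may assume that the right side is at most $4$. Then $N\omega^k\le1/2$ and $64\le\sqrt B\le N/64$.

For even $t$, let $W'_t$ be a conditionally independent copy of $W_t$ given $\Xi_t$, and put $O_t=W_t'^TW_t$. Let $f(\xi|w)$ be the density in the statement and let $\bar f(\xi)$ be its Haar average. The pair $(W_t,W'_t)$ has density

$$\int\frac{f(\xi|w)f(\xi|w')}{\bar f(\xi)}\,d\xi\le e^B\int\frac{f(\xi|w')}{\bar f(\xi)}\,d\xi.$$

The last integral has Haar average at most $1$. Thus $O_t$ has density at most $e^B$.

Take $y$ uniform on $S^{N-1}$, and let $\zeta$ be a coordinate of a uniform point of $S^{N-2}$. These are drawn independently, and afresh for each $t$. Define independent variables $\varrho_t\in[0,1]$ by

$$1-\varrho_t^2=(1-\langle O_ty,y\rangle^2)(1-\zeta^2).$$

*Step 1: a moment bound.* We claim that

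$$E(1-\varrho_t^2)^{-N/8}\le e^{2\sqrt B}. \tag{7}$$

Let $\phi(O)=E_y(1-\langle Oy,y\rangle^2)^{-N/8}$, and choose an even integer $M\in[\sqrt B,\sqrt B+2]$. Take $O$ Haar and $y_1,\dots,y_M$ independent and uniform. Condition on $y_j$ and $Oy_j$ for $j<i$, and let $V$ be the span of these $y_j$. Then

$$1-\langle Oy_i,y_i\rangle^2\ge\mathrm{dist}(Oy_i,\ \mathbb Ry_i+OV)^2.$$

The component of $y_i$ orthogonal to $V$ has squared length $\mathrm{Beta}(\frac{N-i+1}2,\frac{i-1}2)$, read as $1$ when $i=1$. Given $y_i$, its image under $O$ has a uniform direction in $(OV)^\perp$. The squared distance of this direction from a fixed line in that space is $\mathrm{Beta}(\frac{N-i}2,\frac12)$.

The product of these two variables is $\mathrm{Beta}(\frac{N-i}2,\frac i2)$. It stochastically dominates $\mathrm{Beta}(a,M/2)$, where $a=(N-M)/2\ge N/4$. The moment of order $-N/8$ of the latter is

$$\prod_{j=0}^{M/2-1}\frac{a+j}{a+j-N/8}\le2^{M/2}.$$

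Multiplying over $i$ gives $E\phi(O)^M\le2^{M^2/2}$. The density bound and Hölder's inequality then give $E\phi(O_t)\le e^{B/M}2^{M/2}$. Also $1-\zeta^2$ dominates $\mathrm{Beta}(\frac{N-2}2,1)$, so $E(1-\zeta^2)^{-N/8}\le2$. This proves (7).

*Step 2: spherical harmonics.* Let $P_l$ be the Gegenbauer polynomials of $S^{N-1}$, with $P_l(1)=1$. Let $d_l\le\binom{N+l-1}l$ be the dimension of the harmonics of degree $l$. We use three standard facts [3].

- By the addition formula and Parseval's identity, $4\,\mathrm{TV}(\mu,\mathrm{uniform})^2\le\sum_{l\ge1}d_l\iint P_l(\langle x,x'\rangle)\,d\mu\,d\mu$.
- If $y,v$ are unit vectors and $y'$ is uniform among unit vectors with $\langle y,y'\rangle=s$, then $EP_l(\langle v,y'\rangle)=P_l(s)P_l(\langle v,y\rangle)$.
- Laplace's formula states that $P_l(s)=E(s+\mathrm i\sqrt{1-s^2}\,\zeta)^l$.

Replacing every even $W_t$ by $W'_t$ gives a conditionally independent copy $x'$ of $x$. Each odd factor is shared by the two products and rotates the current pair of vectors uniformly. The second and third facts therefore give

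$$EP_l(\langle x,x'\rangle)=\prod_{t\ \rm even}EP_l(\langle O_ty,y\rangle)\le E\,\Pi^l,\qquad \Pi=\prod_{t\ \rm even}\varrho_t.$$

Summing over $l$,

$$4E\,\mathrm{TV}^2\le E[(1-\Pi)^{-N}-1]\le N\,E[\Pi(1-\Pi)^{-N}].$$

The inequality of arithmetic and geometric means gives $\Pi^j\le k^{-1}\sum_t\varrho_t^{jk}$. Inserting this in the series for $-\log(1-\Pi)$, we obtain

$$4E\,\mathrm{TV}^2\le N\prod_{t\ \rm even}E\big[\varrho_t(1-\varrho_t^k)^{-N/k}\big].$$

In each factor, the event $\varrho_t\le\omega$ contributes at most $2\omega$. On its complement the integrand is at most

$$(1-\varrho_t^2)^{-N/16}\le(1-\varrho_t^2)^{-N/8}e^{-N\omega^2/16}.$$

Since $N\omega^2/16=4\sqrt B$, (7) bounds this contribution by $e^{-2\sqrt B}\le\omega$. □

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds whenever $d\rho^2\ge C_0$. For $p\ge C$ and $1\le n\le p/(\log p)^C$, there are graphs $G_0\subsetneq G_1$ and priors $\pi_0,\pi_1$ on $\mathcal U_p(0,d,\kappa)$ such that:*

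- *under $\pi_s$, the Hadamard graph is $G_s$ and every edge has $|h_{ij}|\ge e^{-C\ell}$;*
- *the two laws of the $n$ observations are within $2p^{-1/2}$ in total variation.*

*Proof.* Choose $m=O(\rho^{-2})$ as in Section V, with $C_1/\sqrt m\le\rho/100$. If $C_0$ is large, then $48m+1\le d$. Put $k=\lceil16\ell\rceil$, $K=2k+1$ and $\eta=p^{-3}$.

For a leading block of size $2N\le p$, Theorem 4 has dimension $p_0\le N(\log p)^{C'}$. Take $N=\lfloor p/(\log p)^{C'+2}\rfloor$, so that $Kp_0+3\le p$. Unused coordinates will be independent standard Gaussians.

Draw independent Haar matrices $W_1,\dots,W_{2k}$ and let $x=W_{2k}\cdots W_1e_1$. Draw $W_K$ uniformly among the orthogonal matrices that send $x$ to $e_1$ if $s=1$, and to $e_2$ if $s=0$. Thus $(W_K\cdots W_1)_{11}=s$.

*Step 1: a chain of layers.* Apply Theorem 4 to

$$R_t=\begin{pmatrix}I&\varepsilon_0W_t^T\\ \varepsilon_0W_t&I\end{pmatrix}.$$

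Choosing each sign matrix as the first suitable one in a fixed list makes the result measurable in $W_t$. Overwrite its leading block by $R_t$, and call the new matrix $\Psi_t$. This changes the matrix and its inverse by $O(\eta)$.

Call the two halves of the leading block $Y_{t-1}$ and $Y_t$, and identify $Y_t$ in consecutive layers. Both layers give it the law $N(0,I)$. We can therefore generate each layer from its conditional law given $Y_{t-1}$.

Let $\Theta$ be the *covariance* of the resulting vector and let $\Sigma$ be its precision. The observations will have covariance $\Sigma$; formula (1) is unchanged by this exchange. Padding matrices with zeros, the factorization of the density gives

$$\Sigma=\sum_{t=1}^K\Psi_t^{-1}-\sum_{t=1}^{K-1}I_{Y_t}. \tag{8}$$

Layers of equal parity are disjoint, so $\|\Sigma-I\|\le2\max_t\|\Psi_t^{-1}-I\|\le\rho/4$.

The restriction of $\Theta$ to layer $t$ is $\Psi_t$. A pair with no common layer has $\Sigma_{ij}=0$, and a pair inside one $Y_t$ has $\Theta_{ij}=0$. Every other pair lies in exactly one layer. Up to the exchange, its value is within $O(\eta)$ of its value in Theorem 4.

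Let $a$ and $a'$ be the first coordinates of $Y_0$ and $Y_K$. Since $\Theta_{Y_K,Y_0}=\varepsilon_0^KW_K\cdots W_1$, their value is $(0,s\varepsilon_0^K)$.

*Step 2: the test edges.* Append an independent triple $(f,v,f')$ with precision matrix

$$\begin{pmatrix}1&\varepsilon_0&0\\ \varepsilon_0&1&\varepsilon_0\\ 0&\varepsilon_0&1\end{pmatrix}.$$

Replace $a,f$ by $(a\pm f)/\sqrt2$, and replace $a',f'$ by $(a'\pm f')/\sqrt2$. The precision entry inside each new couple is zero, because all four old diagonal precision entries equal $1$. The four pairs between the two couples have value

$$\tfrac12\big(\pm\varepsilon_0^2/(1-2\varepsilon_0^2),\ s\varepsilon_0^K\big).$$

The value of any other pair that involves a new variable is $\pm2^{-1/2}$ times the value of the corresponding old pair.

Form the union of the layer graphs and the path $f,v,f'$. Pass each edge at a replaced variable to both of its replacements, and call the result $G_0$. Add the four test pairs to obtain $G_1$. These graphs are not random, and their degree is at most $48m+1$.

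Pairs of $G_s$ have weight at least $c\varepsilon_0^K$, which exceeds $1/p$ because $\ell\le\log p/\log\log p$. All other pairs have $\min(|\Sigma_{ij}|,|\Theta_{ij}|)=O(\eta)$. Hence $z=O(p^{-2})$ for the graph $G_s$.

Since $[1-\rho/4,1+\rho/4]\subset(1/\kappa,\kappa)$, Proposition 2 applies. It gives a matrix $\tilde\Sigma$ with Hadamard graph exactly $G_s$, and with $|h_{ij}|\ge e^{-C\ell}$ on its edges. Let $\pi_s$ be the law of $\tilde\Sigma$. By Pinsker's inequality, this correction changes the law of the sample by $O(\sqrt n\,p^{-2})$ in total variation.

*Step 3: the two laws are close.* It remains to compare the samples with covariance (8). Share each subtracted identity equally between its two layers. This writes $\Sigma=\sum_t\Omega_t$, where $\Omega_t$ depends only on $W_t$ and has spectrum in $[1/4,2]$ on its layer.

The sample can thus be generated as $\sum_t\Xi_t$, where $\Xi_t$ consists of $n$ independent $N(0,\Omega_t)$ vectors. The density of $\Xi_t$ with respect to $N(0,2I)^{\otimes n}$ is at most $8^{np_0/2}\le e^B$, with $B=2np_0$.

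In the notation of Lemma 5, the sample is a randomized function of $(\mathcal D,W_K)$, and this function is the same for both values of $s$. If $\mu$ were uniform, $W_K$ would be Haar and independent of $\mathcal D$ in both cases. The two laws are therefore within

$$2E\,\mathrm{TV}(\mu,\mathrm{uniform})\le\sqrt{N(3\omega)^k}.$$

Finally, $B/N^2\le4(n/p)(\log p)^{2C'+2}$. If $p/n\ge(\log p)^{4C'+5}$ and $p$ is large, then $3\omega\le(n/p)^{1/8}$. It follows that $N(3\omega)^k\le p\,(n/p)^{2\ell}=1/p$. □

Let $n_*(p,h)$ be the least sample size at which some procedure returns the exact Hadamard graph with probability at least $2/3$. The guarantee must hold for every $\Sigma\in\mathcal U_p(0,d,\kappa)$ whose edges all satisfy $|h_{ij}|\ge h$.

**Corollary 1.** *For every sufficiently small fixed $h$ and all large $p$,*

$$n_*(p,h)\asymp\log p\qquad\text{if } d\rho^2\le1/40,$$

$$p^{1-C/\log(1/h)}\le n_*(p,h)\le p^{1-c/\log(1/h)}\qquad\text{if } d\rho^2\ge C_0.$$

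*In the second case, for every $q\in[0,1)$, all large $p$ and $1\le n\le p/(\log p)^C$,*

$$e^{-C\ell}\le\inf_{\hat{\mathcal H}}\ \sup_{\Sigma\in\mathcal U_p(q,d,\kappa)}E\|\hat{\mathcal H}-\mathcal H\|\le Ce^{-c\ell}.$$

*Proof.* The first statement follows from Theorem 3 and from the matching argument of Theorem 2 with $r^2=h$.

In the second case, the upper bounds follow from Proposition 3. For the bound in expectation, clip the entries to $[-1,1]$, so that the failure event contributes $O(1/p)$. The lower bounds follow from Theorem 5, because recovering the graph, or estimating a test entry within half its minimal size, would distinguish the two priors. To obtain the bounds on $n_*$, note that $n=p^{1-\epsilon}$ corresponds to $\ell=1/\epsilon$. □

## VII. Conclusion

For well-conditioned Gaussian models, a sparse Hadamard product is enough to learn almost all of the graph from order $\log p$ observations. It is enough to learn the whole graph at this sample size only up to a degree of order $\rho^{-2}$. Beyond that degree, a small part of the model can carry arbitrary dense correlations, and even a choice between two known graphs can require nearly $p$ observations.

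We have located the transition and the exponent of the minimax risk only up to constant factors. The constants in Theorems 1 and 2 grow very quickly as $\delta\to0$, and their best order remains open. The hard models also rely on exact cancellations, so it would be useful to know the weakest faithfulness condition that restores exact recovery from $O(\log p)$ observations.
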